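# One Threshold Is as Hard as Many: The Complexity of Optimizing Belief-State Query Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized belief-state query (BSQ) policy tells an agent what to do when a fact is likely enough, and leaves the thresholds to an optimizer. Bramblett and Srivastava showed that this optimization is a finite search at every finite horizon, and gave an algorithm that converges in the limit. We determine the complexity of the search. For explicitly listed goal-oriented POMDPs with exact beliefs and a unary horizon $H$, the exact problem is $\mathsf{NP^{PP}}$-complete and additive approximation is promise-$\mathsf{MA}$-complete. Both lower bounds need only one threshold and two rules, and the second extends to approximation within a factor $H^{1-\varepsilon}$. They hold when the only hidden information is one bit that never changes. They also hold for one fixed model with five hidden bits, in which only the initial belief and the horizon vary. Without a horizon, deciding whether some real threshold has finite expected cost is $\Sigma^1_1$-complete. On one instance, some threshold has cost 2 while every computable threshold has infinite cost.

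## 1 Introduction

Users of an agent in a partially observable environment can often describe the behavior they want without knowing the right numbers. Bramblett and Srivastava (2024) formalize such descriptions as parameterized BSQ policies. They prove that the finite-horizon expected cost is piecewise constant in the parameters, and they search the pieces with Partition Refinement Search (PRS). Their convergence theorem gives no rate, and their complexity estimate depends on an exponentially large strategy tree. Their experiments, which use two or three parameters, converge quickly. This suggests looking for a polynomial guarantee when there are few parameters and little is hidden.

Consider a variant of their Spaceship Repair example with a single component, which is either broken or not. A robot moves through a known map, and the accuracy of its fault sensor depends on its location. The user has one requirement: *if the component is likely enough to be broken, take the first action, and otherwise take the second.* Without this requirement, planning is easy to approximate because the belief is one-dimensional. With it, the optimizer only has to choose one number.

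We prove that choosing this number is as hard as optimizing an arbitrary BSQ policy on an arbitrary explicitly listed model. The reason is that the policy compares the belief with the same threshold many times. These comparisons let the environment read the digits of the threshold and use the belief as working memory. Our contributions are:

1. Upper bounds of $\mathsf{NP^{PP}}$ for exact optimization and promise-$\mathsf{MA}$ for additive approximation, for explicit models, unary horizons and any number of parameters (Sec. 4.1).
2. Matching lower bounds for one threshold and one static hidden bit. With $r$ distinct sensor accuracies, the best running-time exponent in this setting is $\Theta(r)$ under the Exponential Time Hypothesis (Sec. 4.2).
3. The same matching lower bounds for one fixed model. We also give a single instance that cannot be optimized in time polynomial in the horizon unless $\mathsf{EXP}=\mathsf{NEXP}$ (Sec. 4.3).
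4. $\Sigma^1_1$-completeness when the horizon is removed (Sec. 4.4).

Sec. 5 states the consequences for PRS.

## 2 Related Work

BSQ policies appear in Srivastava et al. (2014), and Bramblett and Srivastava (2024) analyze their parameter space. We know of no published complexity classification for optimizing them.

Unconstrained finite-horizon POMDP planning is $\mathsf{PSPACE}$-complete (Papadimitriou and Tsitsiklis, 1987). Optimizing memoryless policies or small controllers is $\mathsf{NP}$-hard (Lusena et al., 2001; Vlassis et al., 2012). Finding small plans in succinctly described domains is $\mathsf{NP^{PP}}$-complete (Littman et al., 1998). So is parameter tuning in Bayesian networks, where Kwisthout and van der Gaag (2008) use one parameter per existential variable and place the case of few parameters in $\mathsf{P^{PP}}$. All of these reductions give the optimizer a growing number of decisions. Ours give it one parameter in an explicitly listed model.

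Models with a static hidden variable are known as multi-environment MDPs (see Bordais and Raskin, 2026). With one hidden bit and a unary horizon, value iteration on a belief grid approximates the unconstrained optimum to any inverse-polynomial additive error in polynomial time (cf. Lovejoy, 1991). Without a horizon, unconstrained almost-sure reachability is decidable in every POMDP, and the optimal cost can be approximated when costs are positive (Chatterjee et al., 2016). Our results show that a one-threshold requirement destroys these guarantees.

Lang and Zanuttini (2015) and Liu and Lakemeyer (2025) study the verification of a *given* program that branches on beliefs, and the latter prove undecidability results. Undecidability at unbounded horizons is therefore to be expected. We locate the problem of *choosing* the threshold exactly, outside the arithmetical hierarchy.

Several of our tools are borrowed. Packing data into a counter with binary updates is standard (Fearnley and Jurdziński, 2015; Haase and Kiefer, 2015). Storing information in the digits of a real constant goes back to Rabin (1963) and to Siegelmann and Sontag (1994), whose stack encoding we adapt. Scaling linear maps into stochastic ones is due to Turakainen (1969). We also use the gambler's doubling strategy, the padding argument for tally languages (Book, 1974), and the link between unbounded choice and $\Sigma^1_1$ (Harel, 1986). The additional difficulty here is that the only available test compares against a number that the optimizer controls and the construction does not know.

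## 3 Formal Framework

### 3.1 Goal-Oriented POMDPs and BSQ Policies

A *goal-oriented POMDP* (gPOMDP) has finite sets of states, actions and observations, an initial belief $b_0$, and absorbing goal states. States are listed explicitly, and probabilities are rationals written in binary. Beliefs are updated exactly by Bayes' rule.

A *query* compares $f(b)=\sum_s f_s\,b(s)$, for listed rationals $f_s$, with a parameter or a rational constant. This covers both the probability of a formula and the value of a fully observable function. A *parameterized BSQ policy* is an if–then–else list of rules, each mapping a Boolean combination of queries to an action. All our lower bounds use the policy

$$\pi_1:\qquad \text{If } \Pr[\mathit{broken}]_b>\Theta\ \to\ a_1;\qquad \text{Else } a_0 .$$

Let $\tau$ be the first time at which the state is a goal. Each earlier timestep costs one, so parameter values $\vartheta\in\mathbb R^n$ have expected cost

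$$E(\vartheta;H)=\mathbb E[\min(\tau,H)]=\sum_{0\le t<H}\Pr[\tau>t].$$

Write $\mathrm{OPT}_H=\inf_\vartheta E(\vartheta;H)$, allowing $H=\infty$. A run that misses the goal costs $H$. This follows Definition 1 and the experiments of Bramblett and Srivastava (2024), although their formula for the expected cost leaves such runs out.

### 3.2 Tuning Problems

**Definition 1.** An instance consists of a gPOMDP, a parameterized BSQ policy, a unary horizon $H$ and a rational $c$. The problem Tune asks whether $\mathrm{OPT}_H\le c$. The promise problem Gap-Tune asks to distinguish $\mathrm{OPT}_H\le c$ from $\mathrm{OPT}_H\ge c+1$.

The class $\mathsf{prMA}$ consists of promise problems whose yes-instances have short certificates checkable in randomized polynomial time. It contains $\mathsf{NP}$. For a Boolean circuit $C(x,y)$, let $p_C(x)=\Pr_y[C(x,y)=1]$ for uniform $y$, and let $p_C^*=\max_x p_C(x)$. We use two known facts.

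- Deciding whether $p_C^*>1/2$ is $\mathsf{NP^{PP}}$-complete (Littman et al., 1998).
- Distinguishing $p_C^*=1$ from $p_C^*\le1/2$ is $\mathsf{prMA}$-complete. This is the perfect completeness of $\mathsf{MA}$ (Zachos and Fürer, 1987).

**Definition 2.** A class of gPOMDPs is *hard for one threshold* if the following hold for instances that use this class and the policy $\pi_1$:

1. Tune is $\mathsf{NP^{PP}}$-complete.
2. Gap-Tune is $\mathsf{prMA}$-complete.
3. For every fixed $\varepsilon\in(0,1)$, approximating $\mathrm{OPT}_H$ within a factor $H^{1-\varepsilon}$ is $\mathsf{prMA}$-hard.

## 4 Formal Analysis

We first bound the general problem, then show that two very restricted classes attain the bound. This section gives the statements and main ideas. The Appendix contains the full proofs.

### 4.1 Upper Bounds

The boundaries between pieces of the cost function are rationals of polynomial length. Every piece therefore contains a point that can be guessed and then evaluated.

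**Theorem 1.** *For any number of parameters,* Tune *is in $\mathsf{NP^{PP}}$ and* Gap-Tune *is in $\mathsf{prMA}$.*

### 4.2 One Static Bit Is Enough

We formalize the example from the Introduction.

**Definition 3.** A *sensor map* has a finite set of locations, including a start, an absorbing goal and an absorbing trap. Each location $v$ has a rational accuracy $p_v\in[1/2,1)$. A hidden bit $\mathit{broken}$ is drawn uniformly and never changes. At $v$, the agent takes an action $a\in\{a_0,a_1\}$ and receives a reading $o$, which independently equals $\mathit{broken}$ with probability $p_v$. It then moves to a prescribed location $\mathrm{next}(v,a,o)$.

A sensor map is a gPOMDP whose state consists of the location, the last reading and the hidden bit. The first two are observed.

**Theorem 2.** *Sensor maps are hard for one threshold.*

The proof treats the difference between the log-odds of the belief and those of the threshold as a register. The action reveals the sign of this register. Weak sensors move it up or down at random, and the doubling strategy turns these moves into reliable additions.

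The threshold sets the register's initial contents. Its leading digits supply the input $x$ of a circuit, and its lower digits hold the values on the wires. An optimizer could corrupt the computation by presetting the lower digits. To prevent this, half of the runs check that those digits start at zero, and the other half evaluate the circuit.

This construction uses many different accuracies. Bramblett and Srivastava (2024) describe the pieces for Spaceship Repair in closed form by counting the net readings of each sensor. That method extends to sensor maps, and its exponent is optimal up to a constant factor.

**Theorem 3.** *Consider instances of size $I$ that use $\pi_1$ and a sensor map with $r$ distinct accuracies.* Tune *can be solved in time $(2H+1)^{2r}I^{O(1)}$. Under the Exponential Time Hypothesis,* Gap-Tune *cannot be solved in time $g(r)I^{o(r)}$ for any computable $g$.*

### 4.3 One Fixed Model Is Enough

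Theorem 3 makes every fixed sensor map tractable. This changes once the hidden state can evolve. By a *model* we mean a gPOMDP whose initial belief is left unspecified.

**Definition 4.** A *digit machine* is a Turing machine with one two-way infinite tape over $\{-1,+1\}$, whose blank symbol is $-1$. It runs with a real number $\sigma\in[0,1)$. In step $t$, its transition may depend on a fresh fair coin and on the $t$-th octal digit of $\sigma$. We use the expansion that does not end in an infinite run of 7s.

Inputs and larger alphabets are encoded by blocks in the usual way.

**Lemma 1.** *For every digit machine there is a model whose state is an observed location and five hidden bits, and a polynomial-time map from inputs $u$ to initial beliefs $b_0(u)$, with the following property. Run $\pi_1$ from $b_0(u)$ with threshold $\vartheta$, and put $\sigma=8\vartheta-4$.*

- *If $\sigma\notin[0,1)$, the run enters an absorbing trap.*
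- *Otherwise, the run exactly simulates the machine on $u$ and $\sigma$. Acceptance in step $t$ leads to the goal at time $4+18t$, and rejection leads to the trap.*

The tape is stored in the means of two hidden bits, at a scale that shrinks by a factor of eight per step. Two further bits bracket the unknown threshold at the same scale. The bracket is always narrow enough for a comparison with the threshold to reveal a tape symbol.

**Theorem 4.** *There is one model, with an observed location and five hidden bits, such that the gPOMDPs obtained by varying its initial belief are hard for one threshold.*

Some hardness remains when the initial belief is also fixed, so that the horizon is the only input.

**Theorem 5.** *There is a single gPOMDP with the following property under $\pi_1$. Suppose that, for some $\varepsilon>0$, a deterministic algorithm takes $H$ and returns in time $H^{O(1)}$ a rational $\vartheta$ with $E(\vartheta;H)\le\mathrm{OPT}_H+H^{1-\varepsilon}$. Then $\mathsf{EXP}=\mathsf{NEXP}$.*

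### 4.4 Unbounded Horizons

The finiteness of the search space depends on having a horizon. Without one, a threshold can encode an infinite sequence of natural numbers.

**Theorem 6.** *Given a gPOMDP and a parameterized BSQ policy, deciding whether some real parameter values have $E(\vartheta;\infty)<\infty$ is $\Sigma^1_1$-complete. Hardness holds for $\pi_1$ and one fixed model, on initial beliefs for which*

$$\mathrm{OPT}_\infty\in\{2,\infty\}\qquad\text{and}\qquad \mathrm{OPT}_H=2-2^{1-H}\ \text{ for every finite }H.$$

*For one of these beliefs, some threshold has cost 2, while every hyperarithmetic threshold, and hence every computable one, has infinite cost.*

In particular, the finite-horizon optima need not converge to the unbounded-horizon optimum.

## 5 Consequences for Partition Refinement Search

One might try to improve PRS by selecting partitions better, evaluating them more accurately, or passing the search to a constraint solver. Each approach faces a separate obstacle.

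**Corollary 1.** *The following hold for $\pi_1$, both on sensor maps and on the model of Theorem 4.*

1. *Fix $\varepsilon\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$, a threshold of cost at most $H^{1-\varepsilon}\,\mathrm{OPT}_H$.*
2. *Unless $\mathsf{P^{PP}}=\mathsf{NP^{PP}}$, no deterministic polynomial-time algorithm solves* Tune*, even with an oracle for the exact cost of any rational threshold.*
3. *Unless the polynomial hierarchy collapses,* Tune *has no polynomial-time many-one reduction to SAT.*

The first item applies to every implementation of PRS with a polynomial timeout, whatever its partition selection rule.

## 6 Conclusion

We classified exact and approximate optimization of BSQ policies for explicit models and unary horizons. One threshold already gives the full complexity, either with one static hidden bit or with one fixed model. Under standard assumptions, convergence in the limit therefore cannot be strengthened to a polynomial-time guarantee, even for a very weak approximation. Without a horizon, the problem is $\Sigma^1_1$-complete.

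**Limitations and future work.** These are worst-case results, and they do not conflict with the reported performance of PRS. Our instances rely on exact beliefs and very narrow intervals of good thresholds. Narrowness is unavoidable for hardness of additive approximation, because random sampling finds any interval of inverse-polynomial length. We leave open whether Theorem 2 holds with accuracies written in unary, and how few hidden states suffice for Theorem 4.

## References

- R. V. Book. Tally languages and complexity classes. *Information and Control*, 1974.
- B. Bordais and J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.
- D. Bramblett and S. Srivastava. Belief-state query policies for user-aligned POMDPs. *NeurIPS*, 2024.
- K. Chatterjee, M. Chmelík, R. Gupta and A. Kanodia. Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, 2016.
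- J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.
- J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 2015.
- C. Haase and S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
- D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *JACM*, 1986.
- J. Kwisthout and L. C. van der Gaag. The computational complexity of sensitivity analysis and parameter tuning. *UAI*, 2008.
- J. Lang and B. Zanuttini. Probabilistic knowledge-based programs. *IJCAI*, 2015.
- M. Littman, J. Goldsmith and M. Mundhenk. The computational complexity of probabilistic planning. *JAIR*, 1998.
- D. Liu and G. Lakemeyer. A framework for belief-based programs and their verification. *JAIR*, 2025.
- W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.
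- C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.
- C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.
- M. O. Rabin. Probabilistic automata. *Information and Control*, 1963.
- G. Sacks. *Higher Recursion Theory*. Springer, 1990.
- H. Siegelmann and E. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 1994.
- S. Srivastava, S. Russell, P. Ruan and X. Cheng. First-order open-universe POMDPs. *UAI*, 2014.
- S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 1991.
- P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the AMS*, 1969.
- N. Vlassis, M. Littman and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 2012.
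- S. Zachos and M. Fürer. Probabilistic quantifiers vs. distrustful adversaries. *FSTTCS*, 1987.

## A Appendix Organization

Appendix B proves the upper bounds and a reduction shared by both constructions. Appendix C treats sensor maps, Appendix D fixed models, and Appendix E unbounded horizons. Appendix F proves Corollary 1.

## B Upper Bounds and a Common Reduction [Section 4.1]

**Proof of Theorem 1.** Let $D$ be the product of all denominators in the input. After $t\le H$ steps, the unnormalized belief has total mass at most one, and its entries are integer multiples of $D^{-(2t+1)}$. So at every belief reachable within the horizon, each query value $f(b)$ has denominator at most $D^{2H+2}$ and magnitude at most $\max_s|f_s|$. Call these finitely many values *breakpoints*.

The cost depends only on how each $\vartheta_i$ compares with the breakpoints. If $\vartheta_i$ lies strictly between consecutive breakpoints, move it to their midpoint. If it lies beyond all of them, move it to distance one beyond the extreme breakpoint. These moves preserve the cost, so some optimal $\vartheta$ is rational and has polynomial length.

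For a rational $\vartheta$, a run is a polynomial-time function of $2H+1$ independent uniform draws from $\{1,\dots,D\}$. These determine the initial state, the transitions and the observations. Hence $D^{2H+1}E(\vartheta;H)$ is a $\#\mathsf P$ function. Guessing $\vartheta$ and evaluating it places Tune in $\mathsf{NP^{\#P}}=\mathsf{NP^{PP}}$.

The cost of a run lies in $[0,H]$. By Hoeffding's inequality, $O(H^2)$ sampled runs estimate $E(\vartheta;H)$ within $1/3$ with probability at least $0.9$. Fair coins simulate the uniform draws with negligible error. Thus $\vartheta$ is a $\mathsf{prMA}$ certificate for Gap-Tune. ∎

The next lemma isolates what each hardness construction must provide.

**Lemma 2.** *Let $\mathcal K$ be a class of gPOMDPs. Suppose that, from a circuit $C$ and a unary integer $L$, one can compute in polynomial time a member of $\mathcal K$ and a unary integer $T\ge4$ with the following properties under $\pi_1$. Every threshold gives $\tau\in\{T,\infty\}$, and $S^*=\max_\vartheta\Pr[\tau=T]$ satisfies*

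$$\frac{1+p_C^*}{2}-2^{-L}\le S^*\le\frac{1+p_C^*}{2}.\tag{1}$$

*Then $\mathcal K$ is hard for one threshold.*

*Proof.* Membership follows from Theorem 1. For $H\ge T$ we have $\mathrm{OPT}_H=H-(H-T)S^*$.

For Tune, let $y$ have $m\ge1$ bits, and take $L=m+2$ and $H=T+1$. If $p_C^*>1/2$, then $p_C^*\ge1/2+2^{-m}$, so $S^*\ge3/4+2^{-L}$. Otherwise $S^*\le3/4$. The bound $c=T+1/4-2^{-L}$ separates the two cases.

For the other two claims, take $L=|C|$ and $H=(9T)^{\lceil1/\varepsilon\rceil}$. Since $H$ is polynomial in $|C|$, padding $C$ ensures that $2^{-L}H\le T$. Then

$$p_C^*=1\ \Rightarrow\ \mathrm{OPT}_H\le2T,\qquad p_C^*\le\tfrac12\ \Rightarrow\ \mathrm{OPT}_H\ge H/4.\tag{2}$$

We have $H/4\ge9T/4\ge2T+1$, which gives hardness of Gap-Tune. We also have $2T\cdot H^{1-\varepsilon}\le2H/9<H/4$, which gives hardness of approximation. ∎

## C Lemmas and Proofs for Sensor Maps [Section 4.2]

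Fix a small rational $\delta>0$. Let $Y$ be the current log-odds of $\mathit{broken}$, and define the *register*

$$R=\frac1\delta\Big(Y-\ln\frac{\vartheta}{1-\vartheta}\Big).$$

Put $R=+\infty$ if $\vartheta\le0$, and $R=-\infty$ if $\vartheta\ge1$. The policy takes $a_1$ exactly when $R>0$. Choosing $\vartheta$ amounts to choosing an arbitrary initial value $R_0\in[-\infty,\infty]$.

We describe sensor maps as programs whose control states are the locations. Three instructions are available.

- **Sign test.** A location of accuracy $1/2$ branches on the action and leaves $R$ unchanged.
- **Coin.** A location of accuracy $1/2$ branches on the reading and leaves $R$ unchanged.
- **Sensor of strength $c>0$.** A location of accuracy $(1+\delta c)/(2+\delta c)$ branches on the reading. By Bayes' rule, reading 1 adds $\ln(1+\delta c)/\delta$ to $R$, and reading 0 subtracts it. This amount differs from $c$ by at most $\delta c^2/2$.

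We first obtain additions in a prescribed direction.

**Lemma 3.** *Let $c$ be rational and $M\ge1$ an integer, with $\delta2^M|c|\le1$. There is a program $\mathrm{Add}(c)$ with at most $M$ locations and at most $M$ steps that, after any history, enters the trap with probability at most $(2/3)^M$. Otherwise it changes $R$ by $c$, up to an error of at most $\delta4^Mc^2$.*

*Proof.* If $c=0$, do nothing. Otherwise, in rounds $j=0,\dots,M-1$, read a sensor of strength $2^j|c|$. Stop at the first reading that moves $R$ in the direction of $c$, and enter the trap if there is none.

Every accuracy used is at most $2/3$. So each round stops with probability at least $1/3$, for either value of the hidden bit. If round $j$ stops, the signed strengths sum to $c\,(2^j-\sum_{i<j}2^i)=c$. The error is at most $\sum_{i<M}\delta4^ic^2/2\le\delta4^Mc^2$. ∎

Write $\mathrm{Above}(c)$ for the following program: run $\mathrm{Add}(-c)$, make a sign test, run $\mathrm{Add}(c)$, and return the result of the test.

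**Proof of Theorem 2.** We verify the hypothesis of Lemma 2. Assume that $C$ consists of NAND gates with two incoming wires. Number its nodes $1,\dots,N$ in topological order, with the inputs $x_1,\dots,x_k$ first and the output last. Set

$$w_i=3^{N-i},\qquad\langle x\rangle=\sum_{i\le k}x_iw_i .$$

These weights satisfy

$$\sum_{j>i}2w_j=w_i-1.\tag{3}$$

*The program.* Toss a coin to choose one of two branches.

**Audit.** For $i=1,\dots,k$: if $\mathrm{Above}(w_i-\frac12)$, run $\mathrm{Add}(-w_i)$. Then accept exactly when $\mathrm{Above}(-\frac14)$ is true and $\mathrm{Above}(\frac14)$ is false.

**Evaluate.** For $i=1,\dots,N$:

1. Set $d=0$. Repeat twice: if $\mathrm{Above}(w_i-\frac12)$, run $\mathrm{Add}(-w_i)$ and increase $d$ by one.
2. If node $i$ is an $x$-input, set $v=\min(d,1)$. If it is a $y$-input, draw $v$ with a coin. If it is a gate, set $v=1$ when $d<2$, and $v=0$ otherwise.
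3. If $v=1$, run $\mathrm{Add}(\sum_{i\to j}w_j)$, where the sum ranges over the wires leaving node $i$.

This branch accepts exactly when the last value of $v$ is 1. In both branches, rejection leads to the trap.

*Parameters.* A run makes at most $7N$ calls to Add, each with $|c|\le3^N$. Choose the least $M$ with $7N(2/3)^M\le2^{-L}$, and set

$$\delta=(70N\cdot4^M\cdot9^N)^{-1}.$$

By Lemma 3, some call fails with probability at most $2^{-L}$. On every run, the completed calls have total error at most $1/10$.

A location stores the program position, $i$, $d$, $v$, the latest test result, the round within Add, and a step counter. The counter delays every acceptance until a common time $T=O(NM)$, with $T\ge4$. The map has polynomially many locations, and each accuracy has $O(N+M)$ bits.

Let the *nominal value* $\hat R$ be $R_0$ plus the arguments of all completed calls to Add. A completed call to $\mathrm{Above}(c)$ leaves $\hat R$ unchanged, and its answer satisfies

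$$\text{true}\ \Rightarrow\ \hat R>c-0.1,\qquad\text{false}\ \Rightarrow\ \hat R\le c+0.1.\tag{4}$$

*The audit.* Call $R_0$ *close to $x$* if $|R_0-\langle x\rangle|\le0.35$. If the audit accepts, then (4) gives $|\hat R|\le0.35$ at the end. At that point $\hat R=R_0-\langle x\rangle$, where $x$ records which subtractions were made. So the audit can accept only if $R_0$ is close to some $x$.

Conversely, suppose that $R_0=\langle x\rangle$ and no call fails. By (3) and (4), the audit subtracts exactly the weights with $x_i=1$. It reaches $\hat R=0$ and accepts.

*The evaluation.* Suppose that $R_0$ is close to $x$ and no call fails. Let $Z=\hat R-(R_0-\langle x\rangle)$, which is an integer before every call to Above. Since $0.35+0.1<1/2$, the call $\mathrm{Above}(w_i-\frac12)$ is true exactly when $Z\ge w_i$.

We claim that, before node $i$ is processed, $Z=\sum_{j\ge i}d_jw_j$. Here $d_j=x_j$ for an $x$-input and $d_j=0$ for a $y$-input. For a gate, $d_j$ counts the incoming wires from already processed nodes of value 1.

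The claim holds for $i=1$. Every $d_j$ is at most 2, so (3) shows that step 1 finds $d=d_i$ and removes that term. All predecessors of node $i$ have been processed, so step 2 computes its correct value. Step 3 then establishes the claim for $i+1$. The branch therefore accepts exactly when $C(x,y)=1$.

*Success probability.* Regard the coins for the branch and for $y$ as drawn in advance. A failed call can only prevent acceptance.

- If $R_0$ is close to no $x$, the audit never accepts, so the success probability is at most $1/2$.
- If $R_0$ is close to $x$, it is at most $(1+p_C(x))/2$.
- If $R_0=\langle x\rangle$, it is at least $(1+p_C(x))/2-2^{-L}$.

This proves (1). ∎

We next restrict the number of accuracies.

**Proof of Theorem 3.** *Upper bound.* For each accuracy, count the readings 1 minus the readings 0. The resulting vector in $\{-H,\dots,H\}^r$ determines $\Pr[\mathit{broken}]$. This probability therefore takes at most $(2H+1)^r$ values, and it suffices to try these values and 0 as thresholds. Evaluate each by propagating the exact distribution of the location, the hidden bit and the count vector for $H$ steps. All numbers have polynomial length, which gives the stated time.

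*Lower bound.* Under the Exponential Time Hypothesis, $k$-Clique on graphs with $B$ vertices cannot be solved in time $g(k)B^{o(k)}$ for any computable $g$ (Chen et al., 2006). Take a loopless graph on $\{0,\dots,B-1\}$, with $2\le k\le B$, and set

$$m=\lceil2\log_2k\rceil,\quad\eta=2^{-m-1},\quad M=(2kB/\eta)^2,\quad\delta=\frac{\eta}{2kMB^{2k+1}}.$$

Use sensors of strengths $B^0,\dots,B^{k-1}$. Together with accuracy $1/2$, this gives $r=k+1$.

Let $w_i=\ln(1+\delta B^i)/\delta$. To change $R$ by exactly $\pm w_i$, read sensor $i$ until the net count of these readings first equals the desired value $\pm1$. Enter the trap if this has not happened after $M$ readings. A fair walk fails with probability $\binom{M}{\lfloor M/2\rfloor}2^{-M}\le M^{-1/2}$. Coupling each reading with a fair coin bounds the actual failure probability by $M^{-1/2}+M\delta B^k$.

The program first uses $m$ coins to select an entry from a list of $2^m$ pairs of distinct indices in $\{0,\dots,k-1\}$. Every such pair occurs in the list. Then, for $i=k-1,\dots,0$, it sets $x_i=0$ and repeats the following while $x_i<B-1$:

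- Subtract $w_i$. If $R>0$, increase $x_i$ by one. Otherwise add $w_i$ back and leave the loop.

The program remembers only the two selected values $x_i$, and accepts if these vertices are adjacent. Acceptance is delayed until a common time $T$. Both $T$ and the size of the map are $B^{O(1)}$, with an exponent independent of $k$.

A run makes at most $kB$ walks, so it fails with probability at most $\eta$. On runs without failure, the whole tuple $(x_i)$ is determined by $R_0$. If the graph has no $k$-clique, some pair in this tuple is not adjacent. The success probability is then at most $1-2^{-m}=1-2\eta$.

If $(x_i)$ is a clique, take $R_0=\frac12+\sum_ix_iB^i$. Using $w_i$ in place of $B^i$ causes total error at most $kB\cdot\delta B^{2k}/2<1/2$. The program therefore reads this tuple, and succeeds with probability at least $1-\eta$.

With $H=T+1/\eta$, a clique gives $\mathrm{OPT}_H\le T+1$, and its absence gives $\mathrm{OPT}_H\ge T+2$. ∎

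## D Lemmas and Proofs for Fixed Models [Section 4.3]

**Proof of Lemma 1.** The hidden bits $z_1,\dots,z_5$ take values $\pm1$, and $\mathit{broken}$ means $z_1=+1$. Denote their means under the current belief by

$$\mu=(P,\alpha,\beta,X_1,X_2).$$

The policy takes $a_1$ exactly when $(1+P)/2>\vartheta$, that is, when $4P>\sigma$.

The observation is the location. The next location will depend only on the current location, the action and an independent coin. The hidden bits will evolve by a kernel determined by the current location. Observations therefore carry no evidence about the hidden bits, and a belief update just applies this kernel.

*Assignments.* One timestep can perform any assignment $\mu\leftarrow A\mu+c$ in which every row satisfies $\sum_j|A_{ij}|+|c_i|\le1$. To do so, let the new $z_i$ be $\mathrm{sign}(A_{ij})z_j$ with probability $|A_{ij}|$, and $\mathrm{sign}(c_i)$ with probability $|c_i|$. With the remaining probability, let it be a fair sign. Linearity of expectation gives the claimed means, whatever the correlations between bits.

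*Comparisons.* Let $F$ be an affine form in $\mu$ whose coefficients, including the constant, have absolute values summing to at most 4. Two timesteps decide whether $F>\sigma$: assign $P\leftarrow F/4$, then branch on the action. The other four means are unchanged.

*Encoding.* Number the two sides of the head 1 and 2. If side $i$ holds $e_0,e_1,\dots$, nearest symbol first, define

$$\xi_i=\tfrac12\sum_{j\ge0}e_j4^{-j},\qquad\text{so that}\qquad e_0\,\xi_i\in[\tfrac13,\tfrac23].$$

The location stores the machine's state and the scanned symbol. Write $d_1,d_2,\dots$ for the digits of $\sigma$. After $t$ machine steps we maintain

$$\alpha=\sum_{j\le t}d_j8^{-j},\qquad\beta=\alpha+8^{-t},\qquad X_i=8^{-t}\xi_i.\tag{5}$$

In particular, $\alpha\le\sigma<\beta$.

Initially the head scans the blank just before the input. Let $b_0(u)$ make the bits independent, with means $(0,0,1,\xi_1,\xi_2)$. Both sides of the tape are eventually blank, so these means are rationals of length $O(|u|)$. The first four timesteps compare 0 and 1 with $\sigma$, and lead to the trap unless $0\le\sigma<1$.

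*One machine step.*

1. For $j=1,\dots,7$, compare $\alpha+j(\beta-\alpha)/8$ with $\sigma$. The number $d$ of these values that are at most $\sigma$ is the digit $d_{t+1}$.
2. Toss the coin. The machine's transition now determines its new state, a symbol $e'$ to write, and a side $i$ to move toward. Let $i'$ be the other side.
3. Compare $\alpha+3X_i$ with $\sigma$. If the nearest symbol $e$ on side $i$ is $+1$, this value is at least $\beta$, and so exceeds $\sigma$. If $e=-1$, it is less than $\alpha$, and so is below $\sigma$. The comparison reveals $e$, which becomes the scanned symbol.
4. Make the simultaneous assignments

$$\begin{aligned}
\alpha&\leftarrow\alpha+\tfrac d8(\beta-\alpha),&\qquad X_i&\leftarrow\tfrac18\big(4X_i-2e(\beta-\alpha)\big),\\
\beta&\leftarrow\alpha+\tfrac{d+1}8(\beta-\alpha),&\qquad X_{i'}&\leftarrow\tfrac18\big(\tfrac14X_{i'}+\tfrac12e'(\beta-\alpha)\big).
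\end{aligned}$$

The rows for $\alpha$ and $\beta$ are convex combinations. The other two rows have absolute coefficient sums $1$ and $5/32$, so the assignment is allowed. Removing $e$ from side $i$ replaces $\xi_i$ by $4\xi_i-2e$. Placing $e'$ on side $i'$ replaces $\xi_{i'}$ by $\xi_{i'}/4+e'/2$. Hence (5) holds for $t+1$.

The step takes $14+1+2+1=18$ timesteps. The last of them enters the goal or the trap if the machine accepts or rejects. The locations and transition probabilities depend only on the machine. ∎

The remaining lower bounds follow by choosing the machine.

**Proof of Theorem 4.** Consider the digit machine that takes a circuit $C(x,y)$ as input. It fills $x$ with the parities of digits as they arrive, fills $y$ with coins, and tosses one extra coin. It then evaluates $C$. It accepts if the extra coin is 1 or $C(x,y)=1$, and rejects otherwise.

The evaluation copies values along wires using head movements that depend only on $C$. So the steps at which $x$ is read and the total number $t$ of steps depend only on $C$. Moreover, $t$ is polynomial in $|C|$ and can be computed by one simulation.

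Apply Lemma 1 and put $T=4+18t$. A threshold with $\sigma\notin[0,1)$ never reaches the goal. Every other threshold determines a string $x$ and succeeds with probability $(1+p_C(x))/2$. Every finite digit string begins some expansion, so every $x$ occurs. Thus $S^*=(1+p_C^*)/2$, and Lemma 2 applies. ∎

**Proof of Theorem 5.** By padding, there is a $\mathsf{NEXP}$-complete language $A$ decidable in nondeterministic time $2^{O(n)}$ on words of length $n$. Identify words with positive integers in length-lexicographic order. By the Cook–Levin construction, one can build in time polynomial in $i$ a circuit $C_i$ that is satisfiable exactly when $i\in A$.

Use a digit machine with empty input that works in phases $i=1,2,\dots$. In phase $i$, it builds $C_i$, reads an assignment from digit parities, and computes the circuit's value $s_i$. It also tosses $2\lceil\log_2(2i)\rceil$ coins. At the end of the phase it accepts if $s_i=1$ and all these coins are 1. Otherwise it continues.

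The probability $q_i$ that all the coins are 1 satisfies $1/(16i^2)\le q_i\le1/(4i^2)$, so $\sum_iq_i<1/2$. As above, head movements can be made independent of digits and coins. In the gPOMDP from Lemma 1, phase $i$ then ends at a fixed time $T_i$, polynomial in $i$. Each $s_i$ is a function of $\vartheta$, and

$$\Pr[\tau>t]=\prod_{j:\,T_j\le t}(1-q_js_j).$$

This formula also covers $\sigma\notin[0,1)$ if we set every $s_j=0$ in that case.

We always have $s_j=0$ for $j\notin A$. Different phases read different digits. So, for a given $H$, one threshold attains $s_j=1$ for all $j\in A$ with $T_j<H$. That threshold minimizes $\Pr[\tau>t]$ for every $t<H$.

Suppose that $i\in A$ but $s_i(\vartheta)=0$. For $T_i\le t<H$, the probability $\Pr[\tau>t]$ exceeds its minimum by at least $q_i\prod_{j\ne i}(1-q_j)\ge q_i/2$. Therefore

$$E(\vartheta;H)-\mathrm{OPT}_H\ge\frac{H-T_i}{32i^2}.$$

Choose $H$ polynomial in $i$, with $H\ge2T_i$ and $H^\varepsilon>64i^2$. The right-hand side then exceeds $H^{1-\varepsilon}$. So the assumed algorithm returns a threshold with $s_i=1$ exactly when $i\in A$. Computing $s_i$ from this threshold takes time polynomial in $i$. Hence $A\in\mathsf{EXP}$. ∎

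## E Proofs for Unbounded Horizons [Section 4.4]

We use two results of Kleene (see Sacks, 1990). First, there is a decidable predicate $Q$ for which

$$W=\{u:\ \exists f\in\mathbb N^{\mathbb N}\ \ \forall j\ge1\ \ Q(u,\langle f(1),\dots,f(j)\rangle)\}$$

is $\Sigma^1_1$-complete. Second, restricting $f$ to hyperarithmetic functions in such a definition gives a $\Pi^1_1$ set. Since $W$ is not $\Pi^1_1$, some $u^*\in W$ has no hyperarithmetic witness $f$.

**Proof of Theorem 6.** *Membership.* The rational number $E(\vartheta;H)$ can be computed from $H$ using finitely many comparisons between coordinates of $\vartheta$ and rationals. So the statement $\exists c\in\mathbb N\ \forall H\ E(\vartheta;H)\le c$ is arithmetical in $\vartheta$. Quantifying existentially over $\vartheta$ gives a $\Sigma^1_1$ statement.

*Hardness.* On input $u$, let a digit machine repeat two stages for $j=1,2,\dots$, ignoring its coins.

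1. Count consecutive 7s in the digit stream until another digit arrives, writing one tape symbol per 7. Call the count $f(j)$.
2. Decide $Q(u,\langle f(1),\dots,f(j)\rangle)$, and reject if it is false.

Digits that arrive outside the first stage are ignored. No expansion ends in an infinite run of 7s, so the first stage always terminates. A run that never rejects therefore produces a witness $f$ for $u\in W$, computable from the digits of $\sigma$.

Conversely, given a witness $f$, supply $f(j)$ sevens followed by a zero during the $j$-th count, and zeros at all other steps. This is a valid expansion, and the machine never rejects on it.

Apply Lemma 1 and make one change to the model. At each timestep, from every location other than the trap, move to the goal with probability $1/2$, and otherwise proceed as before. This event is independent of the hidden bits, so the simulation is unchanged until the goal is reached.

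If $\sigma\in[0,1)$ and the machine never rejects, then $\Pr[\tau>t]=2^{-t}$ and the cost is 2. In every other case, the trap is reached with positive probability and the cost is infinite. Hence $\mathrm{OPT}_\infty=2$ if $u\in W$, and $\mathrm{OPT}_\infty=\infty$ otherwise.

*Finite horizons.* Every threshold has $\Pr[\tau>t]\ge2^{-t}$. If the first $H$ digits of $\sigma$ are 7, no count finishes within the horizon, and equality holds for all $t<H$. Thus $\mathrm{OPT}_H=2-2^{1-H}$ for every $u$.

*Thresholds of finite cost.* For the belief $b_0(u^*)$, some threshold has cost 2. The digits of $8\vartheta-4$ compute a witness for $u^*$ whenever $\vartheta$ has finite cost. No such $\vartheta$ can be hyperarithmetic. ∎

## F Proofs for Partition Refinement Search [Section 5]

**Proof of Corollary 1.** For the first item, apply the reduction behind (2) to a satisfiability instance, viewed as a circuit that ignores $y$. If it is satisfiable, then with probability at least $2/3$ the algorithm returns a threshold of cost at most $2T\cdot H^{1-\varepsilon}\le2H/9$. If it is not, every threshold costs at least $H/4$. Sampling runs of the returned policy distinguishes these cases with high probability, so $\mathsf{NP}\subseteq\mathsf{BPP}$.

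For the second item, the proof of Theorem 1 computes exact costs with a $\#\mathsf P$ oracle. The algorithm would therefore place an $\mathsf{NP^{PP}}$-complete problem in $\mathsf{P^{PP}}$.

For the third item, the reduction would give $\mathsf{NP^{PP}}\subseteq\mathsf{NP}$. The polynomial hierarchy is contained in $\mathsf{P^{PP}}$ (Toda, 1991), so it would collapse to $\mathsf{NP}$. ∎
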